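# A SHORT PROOF OF BOOTSTRAP CONSISTENCY IN HIGH-DIMENSIONAL DECOMPOSABLE LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

> Sauermann (1989) proved that the parametric bootstrap is consistent for the maximum likelihood estimator in decomposable log-linear models of growing dimension with boundedly many generators, under Poisson or product multinomial sampling. We derive both parts of his theorem, under weaker growth conditions, from one elementary inequality about random thinning. For these models the bootstrap is consistent uniformly over normed contrasts if $\kappa^2p\to0$, where $p$ is the dimension and $\kappa$ is the largest asymptotic variance of an estimated log mean under Poisson sampling. Boundedness of $\kappa^2p$ does not suffice for this uniform statement.

*Key words and phrases.* Bootstrap, contingency tables, decomposable models, increasing dimension, thinning.

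## 1. Introduction

The parametric bootstrap [Efron (1979)] replaces the law of an estimator by the law it would have if the fitted model were true. Sparse contingency tables call for asymptotics in which the dimension of the model grows, as in Haberman (1977). The bias of the maximum likelihood estimator (mle) can then exceed its standard deviation.

Sauermann (1989) showed that the bootstrap can remain consistent in this situation. His theorem concerns decomposable log-linear models with boundedly many generators, under Poisson or product multinomial sampling. With $p\ge2$ and $\kappa$ as in the abstract, it gives consistency for normed linear contrasts under

$$\kappa\,p^{2/3}(\log p)^{1/3}\to0, \tag{A}$$

and for the whole standardized estimator, in a table of $|I|$ cells, under

$$|I|^2\kappa\,p^2\log p\to0. \tag{B}$$

His proof, the only one known to us, consists of four propositions and six lemmas. It expands the mle to second order and compares the true and bootstrap expansions through perturbation bounds for weighted projections. It then controls the cubic remainder by means of an orthogonal decomposition of the model and exponential tail bounds.

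None of these steps is needed here. They are replaced by three observations:

1. By discarding observations at random, a table with mean $\mathbf m$ and a bootstrap table with mean $\tilde{\mathbf m}$ can both be reduced to mean $\min(\mathbf m,\tilde{\mathbf m})$. The two reduced tables have the same law.
2. The centred mle is a signed sum of logarithms of normalized marginal counts. If each logarithm for the reduced table is expanded about its counterpart for the full table, their common bias never appears, and first order is enough.
3. Given the full table, the discarding acts independently on the cells, under either sampling model.

The argument also allows (A) to be relaxed to $\kappa p^{1/2}\to0$, and it removes the logarithm from (B).

Proving bootstrap consistency by coupling goes back to Bickel and Freedman (1981). From Sauermann we keep the plan of first holding the bootstrap parameter fixed, and the overlap $\min(\mathbf m,\tilde{\mathbf m})$ already underlies the coupling in his Proposition 2. Thinning is classical [Kingman (1993)], and Oliveira, Lei and Tibshirani (2022) use it in a bootstrap estimate of test error. Related results for other models with many parameters are due to Mammen (1989) and Bellio, Kosmidis, Salvan and Sartori (2022). Apart from textbook probability, our proof relies only on the classical closed form of the mle, which Sauermann also takes from the literature.

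Section 2 fixes notation and Section 3 states the results. The proofs are in Section 4, where the bootstrap parameter is fixed, and Section 5, where it is estimated. Section 6 contains examples and is not needed for the theorem.

## 2. Preliminaries

Let $\mathbf n=(n_i:i\in I)$ be a table with positive mean $\mathbf m$, and put $\mathbf u=\log\mathbf m$. Under *Poisson sampling* the $n_i$ are independent Poisson variables. Under *product multinomial sampling* $I$ is divided into strata, and $\mathbf n$ counts the outcomes of independent trials. Stratum $k$ receives $N_k$ trials, each of which falls into its cell $i$ with probability $m_i/N_k$. A log-linear model is a subspace $H\subset\mathbf R^I$ that contains $\mathbf u$ and, in the multinomial case, the indicators of the strata.

Write $(\mathbf c,\mathbf h)=\sum c_ih_i$, $|\mathbf h|_1=\sum|h_i|$ and $\|\mathbf h\|_{\mathbf u}^2=\sum m_ih_i^2$. Let $D$ be multiplication by $\mathbf m$, and let $\pi_H^*$ be the projection onto $H$ that is orthogonal for $\|\cdot\|_{\mathbf u}$. With $\mathbf e^i$ the unit vectors, set

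$$\|\mathbf c\|_*=\|\pi_H^*D^{-1}\mathbf c\|_{\mathbf u},\qquad \kappa=\max_i\|\mathbf e^i\|_*^2,\qquad p=\dim H .$$

A contrast $\mathbf c$ is *normed* if $\|\mathbf c\|_*=1$. For $a\subset I$ and any vector $\mathbf z$ we write $z_a=\sum_{i\in a}z_i$. The indicator vector of $a$ is $\mathbf 1_a$.

Now let $I$ be a product of sets of factor levels. For a set $E$ of factors, $H(E)$ denotes the space of vectors that depend only on the levels of those factors. The model is *decomposable with $T$ generators* if $H=H(E_1)+\dots+H(E_T)$, where for each $t\ge2$ the set $F_t=E_t\cap(E_1\cup\dots\cup E_{t-1})$ lies in one of $E_1,\dots,E_{t-1}$.

Each of the $J=2T-1$ sets $E_1,\dots,E_T,F_2,\dots,F_T$ partitions $I$ according to the levels of its factors. Call these partitions $\mathcal P_1,\dots,\mathcal P_J$ and their members *blocks*. Let $\sigma_j=1$ if $\mathcal P_j$ comes from an $E_t$, and $\sigma_j=-1$ if it comes from an $F_t$. For a table $\mathbf z$ and a positive vector $\boldsymbol\nu$ define

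$$\Lambda(\mathbf z,\boldsymbol\nu)=\sum_{j=1}^J\sigma_j\sum_{a\in\mathcal P_j}\log\frac{z_a}{\nu_a}\,\mathbf 1_a ,$$

with the value $0$ if some block count $z_a$ vanishes.

We use the closed form of the mle as follows [Haberman (1974), Chapters 2 and 5; Darroch, Lauritzen and Speed (1980)]. *If all block counts $n_a$ are positive, then under either sampling model the mle $\hat{\mathbf u}$ exists and*

$$\hat{\mathbf u}-\mathbf u=\Lambda(\mathbf n,\mathbf m). \tag{2.1}$$

*In the multinomial case $\exp\hat{\mathbf u}$ has the stratum totals $N_k$.* Where an mle does not exist, it may be given any value.

The model enters otherwise only through three bounds, valid for each $\mathcal P=\mathcal P_j$:

$$|\mathcal P|\le p,\qquad \sum_{a\in\mathcal P}\frac{c_a^2}{m_a}\le\|\mathbf c\|_*^2,\qquad \max_{a\in\mathcal P}\frac1{m_a}\le\kappa. \tag{2.2}$$

The first holds because the $\mathbf 1_a$, $a\in\mathcal P$, are linearly independent vectors in $H$. For the second, put $\mathbf h=\sum_a(c_a/m_a)\mathbf 1_a\in H$. Then $\sum_a c_a^2/m_a=\|\mathbf h\|_{\mathbf u}^2=(\mathbf c,\mathbf h)\le\|\mathbf c\|_*\|\mathbf h\|_{\mathbf u}$ by the Schwarz inequality. The third is the case $\mathbf c=\mathbf e^i$ of the second.

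We also need two moment bounds. For every $\mathbf h\in\mathbf R^I$,

$$\operatorname{Var}(\mathbf h,\mathbf n)\le\sum_i m_ih_i^2 . \tag{2.3}$$

Under Poisson sampling this is an equality. Under multinomial sampling, bound the variance contributed by each trial by its second moment. Next, let $V$ have mean $\lambda\ge1$ and be Poisson or a sum of independent Bernoulli variables. Then $E(V-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$, so

$$P(|V/\lambda-1|>\eta)\le4\eta^{-4}\lambda^{-2}. \tag{2.4}$$

Let $\delta(X,Y)$ be the Prohorov distance between the laws of $X$ and $Y$ in a space with metric $\rho$. It is written $\delta_1$ on $\mathbf R$ and $\delta_I$ on $(\mathbf R^I,|\cdot|_1)$. If $X$ and $Y$ are defined on one probability space and $P(\rho(X,Y)>\eta)\le\eta$, then $\delta(X,Y)\le\eta$. Markov's inequality therefore gives, for any event $G$,

$$\delta(X,Y)\le P(G^c)+\{E[\rho(X,Y);G]\}^{1/2}, \tag{2.5}$$

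where $E[\,\cdot\,;G]$ is the integral over $G$.

Finally, let $\tilde{\mathbf u}$ be the observed value of $\hat{\mathbf u}$. The bootstrap table $\mathbf n^*$ follows the same sampling model as $\mathbf n$, with mean $\tilde{\mathbf m}=\exp\tilde{\mathbf u}$, and $\hat{\mathbf u}^*$ is its mle. Laws of starred quantities are taken with $\tilde{\mathbf u}$ held fixed.

## 3. Consistency of the bootstrap estimator

Limits refer to a sequence of problems along which $I$, $H$, $\mathbf m$ and the sampling model may all change.

**THEOREM.** *Let the models be decomposable with bounded $T$, and let the sampling be Poisson or product multinomial.*

(a) *If $\kappa^2p\to0$, then*

$$\sup_{\|\mathbf c\|_*=1}\delta_1\big((\mathbf c,\hat{\mathbf u}-\mathbf u),(\mathbf c,\hat{\mathbf u}^*-\tilde{\mathbf u})\big)\to0\quad\text{in probability.}$$

(b) *If $|I|^2\kappa p^2\to0$, then*

$$\delta_I\big(D^{1/2}(\hat{\mathbf u}-\mathbf u),D^{1/2}(\hat{\mathbf u}^*-\tilde{\mathbf u})\big)\to0\quad\text{in probability.}$$

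For $p\ge2$, conditions (A) and (B) imply the hypotheses of (a) and (b) respectively, so this contains Sauermann's theorem. (His statement has to be read with $p\ge2$. For $p=1$ his conditions are void, and the mle can fail to exist with probability bounded away from zero.)

Denote the supremum in (a) by $\Delta_1$ and the distance in (b) by $\Delta_I$. Both are functions of $\tilde{\mathbf u}$, and we bound them in terms of

$$\varepsilon=\max_i|\tilde u_i-u_i|,\qquad \chi=\|\tilde{\mathbf u}-\mathbf u\|_{\mathbf u}.$$

**PROPOSITION 1.** *Let $H$ be decomposable. Fix $\tilde{\mathbf u}\in H$ such that, in the multinomial case, $\tilde{\mathbf m}$ has the stratum totals $N_k$. If $\varepsilon\le\frac12$ and $\kappa\le\frac12$, then*

$$\Delta_1\le C\{\kappa^2p+\varepsilon^{1/4}+(\kappa\chi)^{1/2}\},\qquad \Delta_I\le C\{\kappa^2p+(|I|\chi\sqrt{\kappa p})^{1/4}\},$$

*where $C$ depends only on $T$.*

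Both bounds come from a single inequality, which involves no log-linear model. Let $\mathbf z$ be a Poisson or product multinomial table with mean $\boldsymbol\nu$, and let $0<\mu_i\le\nu_i$ for all $i$. Keep each observation in cell $i$ with probability $q_i=\mu_i/\nu_i$, independently of all others. We call the table $\mathbf w$ of kept observations the *thinning of $\mathbf z$ to mean $\boldsymbol\mu$*. For nonempty $a\subset I$ put

$$x_a=\frac{z_a}{\nu_a},\qquad y_a=\frac{w_a}{\mu_a},\qquad s_a=\Big\{\frac1{\mu_a}\sum_{i\in a}\nu_i(1-q_i)^2\Big\}^{1/2},\qquad \tau_a=\frac{s_a}{\mu_a}.$$

**PROPOSITION 2.** *Let $a$ run through a partition of $I$. Suppose that all $s_a\le1$, and let $G$ be an event on which all $x_a,y_a\ge\frac12$. Then for any real numbers $b_a$,*

$$E\Big[\Big|\sum_a b_a\log\frac{y_a}{x_a}\Big|;G\Big]\le3\Big(\sum_a b_a^2\tau_a\Big)^{1/2}+6\sum_a|b_a|\tau_a .$$

The last ingredient is the size of $\varepsilon$ and $\chi$ when $\tilde{\mathbf u}$ is the mle. No rate is needed for $\varepsilon$.

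**PROPOSITION 3.** *Let the models be decomposable with bounded $T$, and let $\kappa^2p\to0$. Then the mle exists with probability tending to $1$, and for $\tilde{\mathbf u}=\hat{\mathbf u}$ we have $\varepsilon=o_P(1)$ and $\chi=O_P(\sqrt p)$.*

## 4. Proofs—fixed bootstrap parameter

**PROOF OF PROPOSITION 2.** Write $y_a-x_a=\alpha_a+\beta_a$, where

$$\alpha_a=y_a-E(y_a\mid\mathbf z),\qquad \beta_a=E(y_a\mid\mathbf z)-x_a=\frac1{\mu_a}\sum_{i\in a}(q_i-\bar q_a)z_i,\qquad \bar q_a=\frac{\mu_a}{\nu_a}.$$

Given $\mathbf z$, the $w_i$ are independent binomial variables, so the $\alpha_a$ are conditionally independent and centred. By the Schwarz inequality and $\nu_iq_i^2\le\mu_i$,

$$E\alpha_a^2=\mu_a^{-2}\sum_{i\in a}\nu_iq_i(1-q_i)\le\tau_a. \tag{4.1}$$

The $\beta_a$ have mean zero. Since $\bar q_a$ is the $\boldsymbol\nu$-weighted average of the $q_i$ over $a$, we have $\sum_{i\in a}\nu_i(q_i-\bar q_a)^2\le\sum_{i\in a}\nu_i(q_i-1)^2=\mu_as_a^2$. Hence (2.3) gives

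$$E\Big(\sum_a b_a\beta_a\Big)^2\le\sum_a\frac{b_a^2s_a^2}{\mu_a},\qquad E\beta_a^2\le\frac{s_a^2}{\mu_a},\qquad E(x_a-1)^2\le\frac1{\mu_a}. \tag{4.2}$$

Note that $s_a^2/\mu_a\le\tau_a$.

For $x,y\ge\frac12$, Taylor's formula gives $|\log(y/x)-(y-x)/x|\le2(y-x)^2$, and also $|1/x-1|\le2|x-1|$. Thus on $G$,

$$\Big|\log\frac{y_a}{x_a}-\frac{\alpha_a}{\max(x_a,\frac12)}-\beta_a\Big|\le R_a:=2(\alpha_a+\beta_a)^2+2|\beta_a|\,|x_a-1| .$$

As $E\alpha_a\beta_a=0$, (4.1) and (4.2) yield $ER_a\le4\tau_a+2\tau_a=6\tau_a$. The variables $\alpha_a/\max(x_a,\frac12)$ are still conditionally independent and centred given $\mathbf z$, so

$$E\Big(\sum_a\frac{b_a\alpha_a}{\max(x_a,\frac12)}\Big)^2\le4\sum_a b_a^2\tau_a .$$

By this and (4.2), the two linear terms contribute at most $(2+1)(\sum b_a^2\tau_a)^{1/2}$ to the expectation in the proposition. The remainders contribute at most $6\sum|b_a|\tau_a$. $\square$

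**PROOF OF PROPOSITION 1.** Put $\mu_i=\min(m_i,\tilde m_i)$. Let $(\mathbf z,\boldsymbol\nu)$ be either $(\mathbf n,\mathbf m)$ or $(\mathbf n^*,\tilde{\mathbf m})$, and let $\mathbf w$ be the thinning of $\mathbf z$ to mean $\boldsymbol\mu$.

*The law of $\mathbf w$ is the same in both cases.* Under Poisson sampling the $w_i$ are independent Poisson variables with means $\mu_i$. Under multinomial sampling each of the $N_k$ trials of stratum $k$ independently yields a kept observation in its cell $i$ with probability $\mu_i/N_k$, and otherwise yields nothing.

Let $X$ be the centred mle from $\mathbf z$, that is, $\hat{\mathbf u}-\mathbf u$ or $\hat{\mathbf u}^*-\tilde{\mathbf u}$, and let $Y=\Lambda(\mathbf w,\boldsymbol\mu)$. By the triangle inequality it suffices to prove the two bounds, in both cases, for the distances between $X$ and $Y$.

Since $\varepsilon\le\frac12$, the numbers $m_i,\tilde m_i,\mu_i$ are within a factor $2$ of each other. Moreover $1-q_i\le\log(1/q_i)\le|\tilde u_i-u_i|$. Together with (2.2) this gives, for each partition $\mathcal P_j$ and each normed $\mathbf c$,

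$$\frac1{\mu_a}\le2\kappa\le1,\qquad s_a\le2\varepsilon\le1,\qquad \sum_a\mu_as_a^2\le2\chi^2,\qquad \sum_a\frac{c_a^2}{\mu_a}\le2. \tag{4.3}$$

Let $G$ be the event that $x_a,y_a\ge\frac12$ for all blocks $a$. There are at most $Jp$ blocks, and (2.4) applies to every $z_a$ and $w_a$. Hence $P(G^c)\le512J\kappa^2p$. On $G$, by (2.1),

$$Y-X=\sum_{j=1}^J\sigma_j\sum_{a\in\mathcal P_j}\log\frac{y_a}{x_a}\,\mathbf 1_a .$$

For a normed contrast, apply Proposition 2 to each $\mathcal P_j$ with $b_a=c_a$. By (4.3) and the Schwarz inequality,

$$\sum_a c_a^2\tau_a\le4\varepsilon,\qquad \sum_a|c_a|\tau_a\le2\kappa\sum_a|c_a|s_a\le4\kappa\chi .$$

Therefore $E[|(\mathbf c,Y-X)|;G]\le J(6\sqrt\varepsilon+24\kappa\chi)$, and (2.5) gives the bound on $\Delta_1$.

For the whole vector, apply Proposition 2 with a single nonzero $b_a$. Since $\tau_a\le1$, it gives $E[|\log(y_a/x_a)|;G]\le9\sqrt{\tau_a}$. Also $|D^{1/2}\mathbf 1_a|_1\le(|a|m_a)^{1/2}\le(2|a|\mu_a)^{1/2}$. So each partition contributes to $E[|D^{1/2}(Y-X)|_1;G]$ at most

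$$9\sum_a(2|a|s_a)^{1/2}\le9\Big(2|I|\sum_a s_a\Big)^{1/2}\le18\big(|I|\chi\sqrt{\kappa p}\big)^{1/2}.$$

The last step uses $\sum s_a\le(\sum1/\mu_a)^{1/2}(\sum\mu_as_a^2)^{1/2}\le2\chi\sqrt{\kappa p}$. Now (2.5) gives the bound on $\Delta_I$. $\square$

## 5. Proofs—estimated bootstrap parameter

**PROOF OF PROPOSITION 3.** Put $x_a=n_a/m_a$, and let $M$ be the maximum of $|x_a-1|$ over all blocks. Eventually $\kappa\le1$, and then (2.2) and (2.4) give $P(M>\eta)\le4J\eta^{-4}\kappa^2p\to0$ for every $\eta>0$.

If $M\le\frac12$, the mle exists and $|\log x_a|\le2|x_a-1|$. By (2.1), on this event,

$$\varepsilon\le2JM,\qquad \chi^2\le4J\sum_{j=1}^J\sum_{a\in\mathcal P_j}m_a(x_a-1)^2 .$$

By (2.3) each term $m_a(x_a-1)^2$ has expectation at most $1$, and there are at most $Jp$ terms. $\square$

**PROOF OF THE THEOREM.** Either hypothesis implies $\kappa^2p\to0$, and hence $\kappa\to0$. By Proposition 3, with probability tending to $1$ the bounds of Proposition 1 hold at $\tilde{\mathbf u}=\hat{\mathbf u}$. In those bounds

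$$\varepsilon=o_P(1),\qquad \kappa\chi=O_P(\kappa\sqrt p),\qquad |I|\chi\sqrt{\kappa p}=O_P(|I|p\sqrt\kappa).$$

This proves (a) and (b). $\square$

## 6. Discussion

Sauermann (1989, Section 6) asks whether (A) can be weakened, and part (a) shows that it can. For example, take the independence model in an $r\times r$ table with all cell means equal to $\theta$, so that $p=2r-1$ and $\kappa=p/(r^2\theta)$. As $r\to\infty$, condition (A) requires $\theta\,(r/\log r)^{1/3}\to\infty$, while part (a) requires only $\theta\,r^{1/2}\to\infty$.

The hypothesis of (a) cannot be relaxed to boundedness of $\kappa^2p$. Consider the saturated Poisson model with $p=r^2$ cells, each of mean $r$. Here $\kappa^2p=1$ and $\tilde{\mathbf m}=\mathbf n$. A Poisson variable $V$ with mean $\lambda\ge1$ has sixth central moment $O(\lambda^3)$. Hence, with probability tending to $1$, all $n_i$ lie in $[r/2,2r]$. Fix such a table, and choose the normed contrast with $c_i=r^{-1/2}$ if $n_i\ge r$ and $c_i=-r^{-1/2}$ otherwise.

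The two laws to be compared are those of $\sum c_i\log(V_i/\lambda_i)$ for independent Poisson variables $V_i$, with means $\lambda_i=r$ in one case and $\lambda_i=n_i$ in the other. Replacing $\log x$ by $\varphi(x)=\log\max(x,\frac12)$ changes each sum only with probability $O(1/r)$. As $\varphi$ is $2$-Lipschitz, both modified sums have variance at most $8$.

Uniformly in $h\ge-1$ we have $\varphi(1+h)=h-h^2/2+h^3/3+O(h^4)$, so $E\varphi(V/\lambda)=-1/(2\lambda)+O(\lambda^{-2})$. The means of the modified sums therefore differ by

$$\frac12\sum_i c_i\Big(\frac1r-\frac1{n_i}\Big)+O(r^{-1/2})\ \ge\ \frac1{4r^2}\sum_i\frac{|n_i-r|}{\sqrt r}+O(r^{-1/2}).$$

The right side tends in probability to $\frac14\sqrt{2/\pi}>\frac16$. By uniform integrability, two laws with variances at most $8$ and means at least $\frac16$ apart cannot be arbitrarily close in Prohorov distance. So $\Delta_1$ does not tend to $0$ in probability.

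The contrast in this example depends on the data, so the example does not identify the weakest condition for one prescribed sequence of contrasts. For a prescribed scalar parameter in stratified models, Bellio et al. (2022) allow the number of strata to be of any smaller order than the cube of the stratum size, assuming an Edgeworth expansion. We do not pursue an analogue here.

Like the original theorem, ours is confined to decomposable models. Sauermann's intermediate comparison of quadratic expansions holds for every log-linear model. It has no counterpart in the present argument, which uses (2.1) from the start.
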